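# Bilevel Separation with Bounded Coefficients: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lodi, Ralphs and Woeginger described the separation of valid inequalities as a bilevel program and exhibited one class for which finding a most violated member is $\Sigma_2^P$-hard. This paper determines how far that phenomenon extends for inequalities with integer coefficients bounded by $k$ and best possible right-hand side.

We treat all 0-1 formulations assembled from a fixed finite list of constraint types over a finite domain. For each list, one of two cases occurs. In the first, linear optimization is polynomial and separation is a single-level problem. In the second, there are constants $k_0$ and $c>0$ such that, in dimension $n$, deciding whether a violated inequality exists is $\Sigma_2^P$-complete for every polynomial-time computable bound $k$ between $k_0$ and $n^{cn}$. For $k\ge n^n$ it drops to *co-NP*-complete. Over the Boolean domain, $k_0=1$ and separation in the first case is polynomial. We also settle a question left open for network loading: separation of tight metric inequalities is *co-NP*-complete in general, and $\Sigma_2^P$-complete for integer metrics bounded by any fixed $k\ge1$.

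## 1 Introduction

Let $S\subseteq\{0,1\}^n$ be the feasible set of an integer program. The strongest valid inequality with coefficient vector $\alpha$ is

$$\alpha^\top x\ge\beta(\alpha),\qquad \beta(\alpha)=\min_{x\in S}\alpha^\top x. \tag{1}$$

Following Lodi et al. [2014], we call the computation of $\beta(\alpha)$ the *right-hand side generation problem* (RHSGP). Given a point $\hat x$ and a bound $k$, the search for a most violated inequality (1) is the bilevel program

$$\min\big\{\alpha^\top\hat x-\beta(\alpha)\ \big|\ \alpha\in\{-k,\dots,k\}^n\big\}. \tag{2}$$

Lodi et al. [2014] proved that the corresponding program for the bin packing capacity constraints of vehicle routing is $\Sigma_2^P$-hard. They suggested a general principle: a separation problem reduces to one level when its RHSGP is easy or its two objectives agree, and generally not otherwise. They also singled out the tight metric inequalities of network loading as a class for which a proof was missing.

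In (2), the two objectives are opposed. We prove the principle for (2), for every formulation built from a fixed finite list of constraint types and every $k$ above a constant depending on the list. We also locate, up to a constant in the exponent, the bound $k$ at which the problem leaves the second level of the polynomial hierarchy.

### 1.1 Formulations and Cuts

A *language* $\Gamma$ is a finite set of relations over a domain $D=\{0,\dots,d\}$, where $d\ge1$. A *$\Gamma$-formula* $\varphi$ consists of variables and constraints. Each constraint requires a tuple of variables, not necessarily distinct, to lie in a relation of $\Gamma$.

We encode a variable $v$ by 0-1 coordinates $x_{v,1},\dots,x_{v,d}$, where $x_{v,i}=1$ if and only if $v$ has value $i$. The solutions form a set $S(\varphi)\subseteq\{0,1\}^n$. For $d=1$, this is an ordinary 0-1 program. The *LP relaxation* requires the coordinates of each variable, and of each constraint, to lie in the convex hull of its permitted assignments.

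**Definition 1** *A* $k$-cut *for a set $S$ and a point $\hat x$ is an inequality that is valid for $S$, is violated by $\hat x$, and has integer coefficients of absolute value at most $k$. Its right-hand side is unrestricted.*

Throughout, $k=k(n)$ is a positive integer computable in time polynomial in $n$. Constant functions are included, and bounds on $k(n)$ need only hold for large $n$.

> **Problem:** SEP$(\Gamma,k)$
>
> **Instance:** A $\Gamma$-formula $\varphi$ with $n$ coordinates and a point $\hat x\in\mathbb Q^n$.
>
> **Question:** Is there a $k(n)$-cut for $S(\varphi)$ and $\hat x$?

The *closure* is the set of points for which the answer is NO.

### 1.2 The Polynomial Hierarchy

The class $\Sigma_2^P$ consists of the problems expressible by an existential quantifier, a universal quantifier and a polynomial-time predicate. Deciding a sentence

$$\Phi:\quad \exists s\in\{0,1\}^t\ \ \forall s'\in\{0,1\}^t\ \ \psi(s,s'), \tag{3}$$

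with $\psi$ a Boolean formula, is $\Sigma_2^P$-complete [Stockmeyer, 1977]. We write $|\Phi|\ge2$ for its length. The problem SEP$(\Gamma,k)$ is in $\Sigma_2^P$, since it asks for an $\alpha$ such that $\alpha^\top x>\alpha^\top\hat x$ for all $x\in S(\varphi)$.

A *single-level reformulation* of a separation problem is a mixed integer linear program (MILP), constructible in polynomial time, whose minimum is negative exactly when a violated inequality exists. A problem that has one is in *NP*.

### 1.3 Earlier Work

Separation is *NP*-complete for split cuts [Caprara and Letchford, 2003], for several classes of knapsack cuts [Del Pia et al., 2021], and for combs [Finet and Drouin-Touchette, 2026]. Members of these classes have short proofs of validity. Complete descriptions of hard problems do not have such proofs unless *NP* = *co-NP* [Karp and Papadimitriou, 1982]. Even so, the existence of a violated inequality with unrestricted coefficients is only a *co-NP* question; see Bulut and Ralphs [2021].

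The closest result at the second level is that of Lodi et al. [2014]. It concerns the size of the largest violation, for one class, at a point that need not satisfy the LP relaxation. Our results concern the existence of a violation at points of the relaxation. Bilevel separation has been used computationally by Mattia [2012] for tight metric inequalities and by Coniglio and Gualandi [2022] for stable set rank inequalities. The RHSGP for $\Gamma$-formulas is the minimum cost homomorphism problem, classified by Takhanov [2010]. We know of no earlier classification for separation.

Our proof adapts three known ideas. Håstad [1994] and Alon and Vũ [1997] showed how to force coefficients of size $n^{\Omega(n)}$. Umans [1999] created gaps in $\Sigma_2^P$ problems by encoding assignments as sets, so that a small set contains few encodings; we use a code of the type introduced by Kautz and Singleton [1964]. Finally, we neutralize auxiliary variables by permuting colors, as in the zero-knowledge proof of Goldreich et al. [1991].

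### 1.4 Overview

Section 2 states the dichotomy and reduces it to a statement about stable sets. Section 3 treats Boolean languages, network loading and some familiar polytopes. Section 4 contains the main construction, and Section 5 concludes.

## 2 The Dichotomy

### 2.1 Statement and Consequences

**Theorem 1** *Every language $\Gamma$ satisfies one of the following.*

*(A) The RHSGP is solvable in polynomial time. For every $k$,* SEP$(\Gamma,k)$ *is in NP and has a single-level reformulation.*

*(B) The RHSGP is NP-hard, and there are constants $k_0\ge1$ and $c>0$ such that* SEP$(\Gamma,k)$ *is*

- *$\Sigma_2^P$-complete if $k_0\le k(n)\le n^{cn}$;*
- *co-NP-complete if $k(n)\ge n^n$;*
- *co-NP-hard whenever $k(n)\ge k_0$.*

*The hardness statements for separation hold even when $\hat x$ lies in the LP relaxation.*

The proof is completed in Section 4. We first record what the theorem means for algorithms.

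**Corollary 1** *In case (B), there is no single-level reformulation for any $k\ge k_0$ unless NP = co-NP. If $k_0\le k(n)\le n^{cn}$, then no polynomial-time algorithm with access to an MILP solver can decide* SEP$(\Gamma,k)$*, or optimize over the closure, unless the polynomial hierarchy collapses to $P^{NP}$.*

**Proof.** A reformulation would put a *co-NP*-hard problem in *NP*. An MILP solver can be simulated with an *NP* oracle, so a decision algorithm of the stated kind gives $\Sigma_2^P=P^{NP}$. The closure is defined by inequalities of polynomial encoding length. Hence membership in it reduces to optimization over it [Grötschel et al., 1988]. ■

For $k(n)\ge n^n$, one call to an MILP solver decides the problem, because it is in *co-NP*. Unless the hierarchy collapses, the limit $n^{cn}$ can therefore be improved only in the value of $c$.

### 2.2 Conflict Gadgets

The two cases are distinguished by the following structure.

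**Definition 2** *A* conflict gadget *consists of a $\Gamma$-formula with two distinguished variables $p,p'$, called terminals, two distinct values $\delta_0,\delta_1\in D$, and an integral affine function $h$ of the coordinates. We require that $h\ge0$ on all solutions, and that the solutions with $h=0$ give the terminals exactly the pairs*

$$(\delta_0,\delta_0),\quad(\delta_1,\delta_0),\quad(\delta_0,\delta_1). \tag{4}$$

We write $\|h\|$ for the largest absolute coefficient of $h$, ignoring the constant term. The gadget is *simple* if $\|h\|\le1$ and $h$ does not involve the terminals.

A *primitive positive definition* of a relation is a conjunction of constraints and equalities in which some variables are existentially quantified.

**Proposition 1** *For every language $\Gamma$, the RHSGP is polynomially solvable or $\Gamma$ has a conflict gadget.*

**Proof.** Take the solutions of a satisfiable $\Gamma$-formula that minimize a linear function, and project them onto some of the variables. Call any relation so obtained a *face relation*. Let $\mathcal F$ be the set of operations on $D$ that, applied componentwise, preserve every face relation. Every nonempty subset of $D$ is a face relation, so each operation in $\mathcal F$ returns one of its arguments.

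We use two known results.

1. Either the RHSGP is polynomially solvable, or there are a set $B\subseteq D$ closed under $\mathcal F$ and a surjection $B\to\{0,1\}$ under which every operation of $\mathcal F$ becomes a projection.
2. A nonempty relation preserved by $\mathcal F$ has a primitive positive definition from face relations [Geiger, 1968].

The first is the dichotomy for valued constraint satisfaction, applied to $\Gamma$ with all unary 0-1 cost functions. In the terminology of that area, $\mathcal F$ is the support clone [Thapper and Živný, 2017]. If no such $B$ exists, it contains a Taylor operation [Bulatov and Jeavons, 2001], which yields a cyclic fractional polymorphism [Kozik and Ochremiak, 2015]. Optimization then reduces to feasibility tests and a linear program [Kolmogorov et al., 2017], and the tests are polynomial [Bulatov, 2017, Zhuk, 2020].

Suppose that $B$ exists, and choose $\delta_0,\delta_1\in B$ with different images. Every operation in $\mathcal F$ acts on $\{\delta_0,\delta_1\}$ as a projection, so it preserves the relation (4). Take a primitive positive definition of (4) and remove its equalities by identifying variables. The terminals remain distinct.

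Replace each face relation by its defining formula. Scale and shift the corresponding objective so that it is integral and has minimum zero. The sum $h$ of these objectives satisfies Definition 2. ■

**Proposition 2** *If $\Gamma$ has a conflict gadget, then (B) holds with $k_0=1+12\|h\|$. If the gadget is simple, then (B) holds with $k_0=1$.*

### 2.3 A Gap Theorem for Stable Sets

A gadget introduces new coordinates. A cut with small coefficients in these coordinates may correspond to a cut with larger coefficients in the old ones. To prove Proposition 2, we therefore need a source problem with a gap in the coefficient bound.

Let $\mathrm{STAB}(H)$ be the stable set polytope of a graph $H=(V,E)$. A *test pair* consists of a graph $H$ with all degrees between 1 and 12 and a rational point $\hat y\in[0,1/3]^V$.

**Theorem 2** *(a) Fix an integer $K\ge1$. There are a polynomial $P$ and a constant $c_1$ with the following property. From a sentence (3) and an integer $k\ge1$ in binary, one can construct in polynomial time a test pair with*

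$$|V|\le P(|\Phi|)+c_1\frac{\log k}{\log|\Phi|}.$$

*If $\Phi$ is true, then $\hat y$ violates an inequality $\omega^\top y\le\omega_0$ valid for $\mathrm{STAB}(H)$ with $\omega\in\{0,\dots,k\}^V$. If $\Phi$ is false, there is no $Kk$-cut for $\mathrm{STAB}(H)$ and $\hat y$.*

*(b) From a Boolean circuit, one can construct in polynomial time a test pair with the following property. If the circuit is unsatisfiable, then $\hat y$ violates a valid inequality $\sum_v y_v\le\omega_0$. Otherwise, $\hat y\in\mathrm{STAB}(H)$.*

We postpone the proofs of Proposition 2 and Theorem 2 in order to discuss their applications.

## 3 Examples

### 3.1 Boolean Languages

Let $D=\{0,1\}$. Call $\Gamma$ *implicative* if each of its relations can be described by constraints $x_i\le x_j$, $x_i=0$ and $x_i=1$. Call it *2-affine* if each can be described by constraints $x_i=x_j$, $x_i+x_j=1$, $x_i=0$ and $x_i=1$.

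**Theorem 3** *If a Boolean language $\Gamma$ is implicative or 2-affine, then* SEP$(\Gamma,k)$ *is polynomially solvable for every $k$. Otherwise, (B) holds with $k_0=1$.*

**Proof.** In the first two cases, emptiness of $S(\varphi)$ is easy to test, and an empty set gives the answer YES. If $S(\varphi)\neq\emptyset$, the listed constraints and $0\le x\le1$ describe its convex hull. For implicative languages, this follows from total unimodularity. For 2-affine languages, each connected component of the system is either fixed or a segment with integral endpoints. All coefficients lie in $\{0,\pm1\}$, so it suffices to check these constraints.

Now suppose that $\Gamma$ is of neither type. By the classification of Post [1941] (see Böhler et al. [2005]), one of the relations

$$p+p'\le1,\qquad p+p'\ge1,\qquad z=p\oplus p'$$

has a primitive positive definition from $\Gamma$ and the constants 0 and 1. Remove equalities by identification, and replace the constants by new variables $o_0,o_1$. This does not affect the free variables, since none is constant and no two are always equal.

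For the first two relations, $h=o_0+1-o_1$ gives a simple gadget, with $\delta_1=1$ and $\delta_1=0$, respectively.

For the third relation, use its definition to write

$$z_1=p\oplus o_0,\qquad z_2=p'\oplus o_0,\qquad z_3=p\oplus p'.$$

Take two copies of this system that share only $p,p',z_1,z_2,z_3$. Let $h$ be $z_1+z_2-z_3$ plus the two terms $o_0+1-o_1$. If one copy has the correct constants, then $z_1+z_2-z_3=2pp'$. If neither does, then $h\ge-1+2=1$. Thus $h\ge0$, with equality exactly when all constants are correct and $pp'=0$. This gadget is simple, and Proposition 2 applies. ■

For fixed $k$, every Boolean language therefore gives a separation problem that is either polynomial or $\Sigma_2^P$-complete.

### 3.2 Tight Metric Inequalities for Network Loading

Consider a connected undirected network with demands between pairs of nodes. A vector $x$ of nonnegative integer edge capacities is *feasible* if it supports a simultaneous, possibly split, routing of all demands. For $\alpha\ge0$, let $\rho(\alpha)$ be the minimum of $\alpha^\top x$ over feasible vectors.

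A vector $\mu\ge0$ is a *metric* if no edge is longer than a path joining its ends. Its *tight metric inequality* is $\mu^\top x\ge\rho(\mu)$ [Avella et al., 2007].

**Theorem 4** *Deciding whether a given $\hat x\ge0$ violates a tight metric inequality is co-NP-complete. For each fixed $k\ge1$, it is $\Sigma_2^P$-complete if the metric must take values in $\{0,\dots,k\}$. Both statements hold even if the demands can be routed within the capacities $\hat x$.*

**Proof.** We first recall an observation of Avella et al. [2007]. For $\alpha\ge0$, let $\mu\le\alpha$ be the shortest-path metric. A unit of capacity on an edge can be moved to a shortest path, so $\rho(\mu)=\rho(\alpha)$. Any violated valid inequality with coefficients $\alpha\ge0$ thus yields a violated tight metric inequality. If $\alpha$ takes values in $\{0,\dots,k\}$, so does $\mu$.

All valid inequalities have nonnegative coefficients, so the unrestricted problem is non-membership in the convex hull. Capacities above the rounded-up total demand are never needed, and feasibility is a linear program. By Carathéodory's theorem, membership is certified by polynomially many bounded feasible vectors with a convex combination dominated by $\hat x$. The unrestricted problem is therefore in *co-NP*. The restricted problem is in $\Sigma_2^P$ as in Section 1.2.

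For hardness, take a test pair. Build a network with a root $0$, a node for each $v\in V$, and a node for each $e\in E$. Its edges are $0v$ for $v\in V$ and $ve$ for $v\in e$. Put a demand of $1/(2|E|)$ between the root and each node $e$. Order the ends of each $e=vv'$, and define an affine map $x=\sigma(y)$ by

$$x_{0v}=1-y_v,\qquad x_{ve}=1-y_v,\qquad x_{v'e}=y_v.$$

If $y$ is a stable set, one of the paths $0,v,e$ and $0,v',e$ has capacity one. The total demand is $1/2$, so $\sigma(y)$ is feasible. Put $\hat x=\sigma(\hat y)$. Each path $0,v,e$ through a first end has capacity at least $2/3$ in $\hat x$, so $\hat x$ supports the demands.

Suppose that $\hat y$ violates a valid inequality $\omega^\top y\le\omega_0$ with $\omega\in\{0,\dots,k\}^V$. Set $\alpha_{0v}=\omega_v$ and give all other edges coefficient $k$. The support of any feasible $x$ contains a tree, rooted at $0$, that reaches every node $e$. The nodes of $V$ in this tree form a vertex cover of $H$. The parent edge of a node $e$ costs $k$, and that of a node $v$ costs at least $\omega_v$. Hence

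$$\alpha^\top x\ \ge\ k|E|+\sum_v\omega_v-\omega_0\ >\ k|E|+\sum_v\omega_v-\omega^\top\hat y\ =\ \alpha^\top\hat x.$$

Conversely, each $y_v$ occurs in at most 25 coordinates of $\sigma$. Substituting $\sigma$ into a $k$-cut for $\hat x$ therefore gives a $25k$-cut for $\hat y$. Theorem 2(a), with $K=25$, proves $\Sigma_2^P$-hardness. Since $\sigma$ maps $\mathrm{STAB}(H)$ into the convex hull of the feasible vectors, Theorem 2(b) proves *co-NP*-hardness of the unrestricted problem. ■

Thus tight metric separation has no single-level reformulation unless *NP* = *co-NP*, as Mattia [2012] and Lodi et al. [2014] expected. Unless the hierarchy collapses, however, the unrestricted problem is strictly easier than the problem for 0-1 metrics.

### 3.3 Further Examples

The proof of Proposition 2 places one gadget on each edge of a graph. Particular gadgets therefore give results for particular polytopes.

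- The constraint $p+p'\le1$ with $h=0$ gives stable set polytopes.
- The constraint $z=pp'$ with $h=z$ gives Boolean quadric polytopes of graphs.
- The constraint $z=p\oplus p'$ with $h=p+p'-z$ gives cut polytopes of graphs with a universal node.

The existence of a $k$-cut is $\Sigma_2^P$-complete for every fixed $k\ge1$ in the first two cases, and for every fixed $k\ge13$ in the third.

## 4 Proof of Theorem 1

We first create a coefficient gap for a set accepted by a circuit. We then transfer the gap to stable sets, and finally to $\Gamma$-formulas.

A *nondeterministic circuit* accepts a vector if some setting of its additional inputs makes it output 1. Its size counts both inputs and gates. We write $\xi(A)=\sum_{j\in A}\xi_j$.

### 4.1 Forcing Large Coefficients

The first lemma forces a cut to use up almost all of its permitted coefficient range.

**Lemma 1** *Let $b\ge2$ be a power of two and let $k\ge1$. In time polynomial in $b$ and $\log k$, one can construct an integer $r\le b+2\log k/\log b$, a set $G\subseteq\{-2,\dots,2\}^r$, and a vector $w\in\mathbb Z_+^r$ such that:*

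1. *$2\|w\|_1+1\le k$, and $w^\top g=1$ for all $g\in G$.*
2. *If $k>9b^4$ and $a\in\mathbb R^r$ satisfies $a^\top g\ge\gamma>0$ for all $g\in G$, then $\gamma\le9b^5\|a\|_\infty/k$.*
3. *$G$ is the set accepted by a nondeterministic circuit of size $O(r)+b^{O(1)}$, constructible within the same time bound.*

**Proof.** Write $b=2^\nu$. For $A\subseteq\{1,\dots,\nu\}$, define three vectors in $\mathbb R^b$ as tensor products of $\nu$ factors:

| Vector | Factor at positions in $A$ | Factor at other positions |
|---|---|---|
| $u_A$ | $(-1,1)$ | $(1,0)$ |
| $\bar u_A$ | $(-1,1)$ | $(1,1)$ |
| $u_A^*$ | $(0,1)$ | $(1,1)$ |

The 0-1 vectors $u_A^*$ form the basis dual to the $u_A$. Since $(1,1)=2(1,0)+(-1,1)$, we have

$$\bar u_A=\sum_{A'\supseteq A}2^{\nu-|A'|}u_{A'}. \tag{5}$$

List the sets $A$ by nonincreasing size. Repeat this list on successive disjoint blocks of $b$ coordinates, obtaining vectors $u_i,\bar u_i,u_i^*$ for $i\ge1$. By (5), $\bar u_i=\sum_{j\le i}c_{ij}u_j$ for nonnegative integers $c_{ij}$, with $c_{ii}\ge1$ and $\sum_jc_{ij}\le3^\nu\le b^2$. The product of any $b$ consecutive numbers $c_{ii}$ is $b^{b/2}$.

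Define

$$g_1=u_1,\quad g_{i+1}=u_{i+1}-\bar u_i,\qquad \pi_1=1,\quad \pi_{i+1}=1+\sum_{j\le i}c_{ij}\pi_j.$$

The $\pi_i$ are increasing and satisfy $\pi_{i+1}\le2b^2\pi_i$ and $\pi_{i+b}\ge b^{b/2}\pi_i\ge2\pi_i$. In particular, $\sum_{i\le J}\pi_i\le2b\pi_J$. The vector $w^J=\sum_{i\le J}\pi_iu_i^*$ therefore satisfies

$$\pi_J\le\|w^J\|_1\le2b^2\pi_J\qquad(J\ge1).$$

Choose the largest $J\ge0$ with $2\|w^J\|_1+1\le k$. Let $w=w^J$ and $G=\{g_1,\dots,g_J\}$, and keep only the blocks that are used. If $J=0$, then $r=0$ and $k<1+4b^2\le9b^4$, so there is nothing more to prove.

Let $J\ge1$. The recurrences give $w^\top g_i=1$ for $i\le J$, which proves the first property. The bound on $r$ follows from $k\ge\pi_J\ge b^{(r-b)/2}$.

Maximality of $J$ gives $k<1+4b^2\pi_{J+1}\le9b^4\pi_J$. If $a^\top g_i\ge\gamma$ for all $i\le J$, then induction gives $a^\top u_i\ge\gamma\pi_i$, because all $c_{ij}$ are nonnegative. Thus $\gamma\pi_J\le b\|a\|_\infty$, which proves the second property.

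Each $g_i$ is supported on one block and possibly its predecessor. The circuit guesses this block with one selector bit per block. With $O(r)$ gates, it checks that exactly one block is selected, checks that the input vanishes outside the two blocks, and extracts their contents. It then consults one of three tables of size $b^{O(1)}$, for the first block, the last block, or any other block. ■

### 4.2 An Auxiliary Set

Fix $K$, a sentence (3), and $k$. Apply Lemma 1 with $|\Phi|\le b<2|\Phi|$. Put $R=216Kb^5t$, and choose a prime $q$ with $2Rt\le q\le4Rt$.

Let $W=\{1,\dots,t\}\times\mathbb F_q\times\mathbb F_q$. For a binary string $s$ of length $j\in\{1,\dots,t\}$, define

$$L(s)=\Big\{\Big(j,\ z,\ \sum_{i=1}^js_iz^{i-1}\Big)\ \Big|\ z\in\mathbb F_q\Big\}.$$

For $s\in\{0,1\}^t$, let $C(s)$ be the union of these sets over all nonempty prefixes of $s$. Then $|C(s)|=tq$.

The sets of two distinct strings of equal length share fewer than $t$ elements. Hence the sets of $2R$ such strings have a union of size at least

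$$2Rq-t\binom{2R}{2}>Rq.$$

Consequently, if $Z\subseteq W$ and $|Z|\le Rq$, fewer than $2R$ strings of each length satisfy $L(s)\subseteq Z$. By extending prefixes one bit at a time, we can list all $s$ with $C(s)\subseteq Z$ in polynomial time.

Call $Z$ *admissible* if $|Z|\le Rq$ and, for every $s$ with $C(s)\subseteq Z$, some $s'$ makes $\psi(s,s')$ false. Subsets of admissible sets are admissible. Admissibility can be verified nondeterministically by computing the list and guessing one $s'$ per member.

The index set $U$ consists of $W$, one further index $*$, and $r$ groups of four indices. For $\xi\in\mathbb R^U$, let $g(\xi)\in\mathbb R^r$ record the sum of each group minus 2. For binary $\xi$, let $Z(\xi)=\{j\in W\mid\xi_j=0\}$. Define $X\subseteq\{0,1\}^U$ to consist of the vectors satisfying at least one of the following:

- $g(\xi)\in G$;
- $g(\xi)=0$ and $\xi_*=1$;
- $g(\xi)=0$ and $Z(\xi)$ is admissible.

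In polynomial time, we can construct a nondeterministic circuit for $X$ of size $|\Phi|^{O(1)}+O(r)$. Finally, let $\hat\xi$ equal $1/(2tq)$ on $W$, zero at $*$, and $1/2$ on the groups.

**Lemma 2** *If $\Phi$ is true, there are an integer $M$ with $1\le M\le k$ and a vector $f\in\{0,\dots,M\}^U$ such that $f^\top\xi\ge M$ on $X$ and $f^\top\hat\xi=M-1/2$.*

**Proof.** Let $s$ witness the truth of $\Phi$. No admissible set contains $C(s)$. In each of the three cases defining $X$, we therefore have

$$\xi(C(s))+\xi_*+w^\top g(\xi)\ge1.$$

At $\hat\xi$, the left-hand side equals $1/2$. Add $2\|w\|_1$ to both sides and take $M=2\|w\|_1+1$. ■

**Lemma 3** *If $\Phi$ is false, there is no $12Kk$-cut for $X$ and $\hat\xi$.*

**Proof.** Suppose that $\lambda^\top\xi\ge\beta$ is such a cut. We proceed in three steps.

(a) *We may assume that $\lambda\ge0$ on $W$.*

Raising a coordinate in $W$ from 0 to 1 preserves membership in $X$. If $\lambda_j<0$ for some $j\in W$, we can therefore substitute $\xi_j=1$ into the inequality. The result is valid, and it is still violated because $\hat\xi_j\le1$.

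Let $a_i$ be the average of the four coefficients in group $i$, and put $\gamma=\beta-2\sum_ia_i$. The violation at $\hat\xi$ says that

$$0\le\frac{\lambda(W)}{2tq}<\gamma. \tag{6}$$

Moreover, $X$ is invariant under permutations within each group. Averaging over them gives

$$\sum_{j\in W}\lambda_j\xi_j+\lambda_*\xi_*+a^\top g(\xi)\ge\gamma\qquad\text{for all }\xi\in X. \tag{7}$$

(b) *We have $\gamma\le108Kb^5$.*

Apply (7) to vectors that vanish on $W$. Taking $\xi_*=1$ and $g(\xi)=0$ gives $\gamma\le\lambda_*\le12Kk$, which suffices if $k\le9b^4$. Taking $\xi_*=0$ gives $a^\top g\ge\gamma$ for every $g\in G$. Since $\|a\|_\infty\le12Kk$, Lemma 1 proves the claim when $k>9b^4$.

(c) *We have $\gamma\le0$.*

Let $Z=\{j\in W\mid\lambda_j>0\}$. The coefficients are integers, so (6) and (b) give

$$|Z|\le\lambda(W)<2tq\gamma\le Rq.$$

As $\Phi$ is false, $Z$ is admissible. Apply (7) to a vector with $Z(\xi)=Z$, $\xi_*=0$ and $g(\xi)=0$. Its left-hand side is zero.

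Statement (c) contradicts (6). ■

### 4.3 From Circuits to Stable Sets

An explicit formulation of $X$ has coordinates for the internal values of the circuit, and a cut could exploit them. The next lemma makes their averages independent of the computation.

**Lemma 4** *Let $X\subseteq\{0,1\}^U$ be the set accepted by a nondeterministic circuit of size $N$. In polynomial time, one can construct a graph $H=(V,E)$ with $O(N)$ nodes and all degrees between 1 and 12, a partition of $V$ into $m$ cliques, disjoint sets $T_j\subseteq V$ for $j\in U$, and an affine map $\iota:\mathbb R^U\to\mathbb R^V$ such that:*

1. *For each $j$, the three coordinates of $\iota(\xi)$ in $T_j$ equal $\xi_j/3$, and six others equal $(1-\xi_j)/6$. All remaining coordinates equal $1/3$, and the coordinates sum to $m$.*
2. *$\iota(\xi)\in\mathrm{STAB}(H)$ for every $\xi\in X$.*
3. *If $y$ is a stable set of size $m$, then $(y(T_j))_{j\in U}\in X$.*

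**Proof.** Apply the standard linear-size reductions from circuits to 3-SAT and from 3-SAT to 3-coloring [Garey et al., 1976]. They give a graph with a vertex TRUE and a vertex for each $j\in U$. A vector $\xi$ belongs to $X$ exactly when some proper 3-coloring gives the color of TRUE to precisely those $j$ with $\xi_j=1$. Call each pair $(j,\mathrm{TRUE})$ a *probe*.

Split each vertex into one copy for each incident edge or probe. Link its copies in a path by constraints requiring equal colors.

For each copy $v$, the graph $H$ has a clique $\{(v,1),(v,2),(v,3)\}$. For each original edge and each equality constraint, join the nodes that represent incompatible colors.

For probe $j$, with end copies $v$ and $v'$, add a clique of nine nodes $(j,i,i')$, where $i,i'\in\{1,2,3\}$. Join $(j,i,i')$ to $(v,l)$ for $l\ne i$ and to $(v',l)$ for $l\ne i'$. Let $T_j$ consist of the three nodes $(j,i,i)$. A probe node has degree $8+4$, and any other node has degree at most $2+4+6$.

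Stable sets with one node in each clique correspond exactly to proper colorings, and $y(T_j)$ indicates whether the ends of probe $j$ have equal colors. This proves the third property.

Define $\iota$ as in the first property, where the six other coordinates are the remaining nodes of probe $j$. Each clique then has sum one. For $\xi\in X$, take a corresponding coloring and average its stable set over the six permutations of the colors. Each single color, and each pair of equal colors at a probe with $\xi_j=1$, has frequency $1/3$. Each pair of distinct colors at a probe with $\xi_j=0$ has frequency $1/6$. The average is $\iota(\xi)$, which proves the second property. ■

**Proof of Theorem 2.** For (a), apply Lemma 4 to the set $X$ of Section 4.2 and put $\hat y=\iota(\hat\xi)$. This is a test pair, and the bound on $|V|$ follows from the bound on $r$.

Suppose that $\Phi$ is true. With $f$ and $M$ from Lemma 2, consider

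$$M\,y(V)-\sum_{j\in U}f_j\,y(T_j)\le M(m-1). \tag{8}$$

Its coefficients lie in $\{0,\dots,k\}$. Stable sets of size less than $m$ satisfy it because $f\ge0$. Those of size $m$ satisfy it by Lemmas 2 and 4. At $\hat y$, the left-hand side is $M(m-1)+1/2$.

Suppose that $\Phi$ is false and that a $Kk$-cut for $\hat y$ exists. Substitute $y=\iota(\xi)$ and multiply by 6. The result is valid for $X$ and violated by $\hat\xi$. Its coefficients are integers of absolute value at most $(3\cdot2+6)Kk=12Kk$. This contradicts Lemma 3.

For (b), apply Lemma 4 with $U=\emptyset$, treating all inputs as additional inputs, and let $\hat y$ be constantly $1/3$. If the circuit is satisfiable, then $\hat y\in\mathrm{STAB}(H)$. Otherwise, $y(V)\le m-1$ is valid and violated. ■

### 4.4 From Stable Sets to an Arbitrary Language

**Proof of Proposition 2.** Let the gadget have $n_0$ coordinates. Given a test pair, form $\varphi$ with one variable per node of $H$ and one copy of the gadget per edge. The terminals of each copy are the ends of its edge, and its other variables are new. There are at most $n_0|E|\le6n_0|V|$ coordinates.

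Choose gadget solutions $z^{00},z^{10},z^{01}$ with $h=0$ for the three pairs in (4). Define an affine map $\sigma$ by giving the copy on $vv'$ the coordinates

$$(1-y_v-y_{v'})z^{00}+y_vz^{10}+y_{v'}z^{01}. \tag{9}$$

The copies agree on shared terminals, and $\sigma$ maps stable sets into $S(\varphi)$. Put $\hat x=\sigma(\hat y)$. The weights in (9) are nonnegative at $\hat y$, so $\hat x$ lies in the LP relaxation. Two statements hold for every integer $\ell\ge1$.

(a) *If $\hat y$ violates a valid inequality $\omega^\top y\le\omega_0$ with $\omega\in\{0,\dots,\ell\}^V$, then $\hat x$ has a $k_0\ell$-cut.*

Let $Y_v(x)$ indicate that variable $v$ has value $\delta_1$. This is an affine function with coefficients in $\{0,\pm1\}$. Write $h_e$ for the copy of $h$ on edge $e$, and consider

$$\sum_{v\in V}\omega_vY_v(x)-\ell\sum_{e\in E}h_e(x)\le\omega_0. \tag{10}$$

In a solution of $\varphi$, each edge with both ends equal to $\delta_1$ has $h_e\ge1$. Removing one end of each such edge from $\{v\mid Y_v=1\}$ leaves a stable set and loses weight at most $\ell$ per edge. Hence (10) is valid.

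It is violated because $Y_v(\hat x)=\hat y_v$ and $h_e(\hat x)=0$. Its coefficients are at most $(1+12\|h\|)\ell$ in absolute value, and at most $\ell$ if the gadget is simple.

(b) *If $\hat x$ has an $\ell$-cut, then $\hat y$ has a $12n_0\ell$-cut.*

Substitute $x=\sigma(y)$. Each $y_v$ occurs in at most $12n_0$ coordinates, always with coefficient $\pm1$.

Both statements remain true if we pad $\varphi$ with unconstrained variables to which $\sigma$ gives the value 0.

We now prove $\Sigma_2^P$-hardness. Take $P$ and $c_1$ from Theorem 2(a) with $K=24n_0k_0$. We may assume that $P$ is nonconstant and has nonnegative integer coefficients. Given $\Phi$, put $n=12dn_0P(|\Phi|)$. Then $n\le|\Phi|^{c_2}$ for a constant $c_2$. Set $c=1/(12n_0c_1c_2)$.

Suppose that $k_0\le k(n)\le n^{cn}$. Apply Theorem 2(a) with the bound $\ell=\lfloor k(n)/k_0\rfloor$. The resulting formula has at most

$$6n_0P(|\Phi|)+6n_0c_1\frac{cn\log n}{\log|\Phi|}\le n$$

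coordinates, and we pad it to exactly $n$. If $\Phi$ is true, (a) gives a $k(n)$-cut. If $\Phi$ is false, (b) excludes one, because $12n_0k(n)\le24n_0k_0\ell=K\ell$. The construction takes polynomial time, so SEP$(\Gamma,k)$ is $\Sigma_2^P$-complete.

Next use Theorem 2(b). An unsatisfiable circuit gives a $k_0$-cut, while a satisfiable one gives $\hat x\in\operatorname{conv}S(\varphi)$. This proves *co-NP*-hardness whenever $k(n)\ge k_0$. For $\ell=1$ and all weights equal to one, the maximum of the left-hand side of (10) over $S(\varphi)$ is the stability number of $H$. The same instances therefore show that the RHSGP is *NP*-hard.

Finally, Cramer's rule shows that the convex hull of any subset of $\{0,1\}^n$ is described by inequalities with integer coefficients of absolute value at most $n!\le n^n$. For $k(n)\ge n^n$, the answer is therefore NO exactly when $\hat x\in\operatorname{conv}S(\varphi)$. At most $n+1$ solutions certify this, so the problem is in *co-NP*. ■

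**Proof of Theorem 1.** If $\Gamma$ has a conflict gadget, Proposition 2 gives (B). Otherwise, the RHSGP is polynomially solvable by Proposition 1, and a vector $\alpha$ is a certificate for SEP$(\Gamma,k)$.

For the reformulation, first test whether $S(\varphi)$ is empty, in which case the answer is YES. If it is not, write the computation of $\beta(\alpha)$ from the bits of $\alpha$ as a circuit of polynomial size. Expressing its gates by 0-1 linear constraints turns (2) into a single MILP. This gives (A). ■

## 5 Conclusions

For formulations built from a fixed finite language, second-level hardness of bounded-coefficient separation accompanies every hard right-hand side problem. It holds from a constant coefficient bound up to $n^{cn}$, and the problem falls to *co-NP* by $n^n$, where the inequalities describe the convex hull. Tight metric inequalities show the same drop when the bound on the metric is removed.

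The classification concerns classes defined by a coefficient bound. It does not cover arbitrary structured subclasses, such as the capacity constraints of vehicle routing. Two questions remain for domains with more than two values: whether $k_0=1$ always suffices in case (B), and whether separation in case (A) can be *NP*-complete.
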